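\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sv}{sv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{How much speed second-order sufficient conditions buy\\ -- or --\\
the optimal order of convergence without constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
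In this paper, we determine how fast a local minimizer of $f_0(x)$ subject to $F(x)\in C$ can be computed if only a second-order sufficient condition is known to hold. The condition in question is based on the second subderivative. It allows Fritz John multipliers which vary with the critical direction, and it needs no constraint qualification. Suppose that derivatives of the data up to order $p\ge2$ are Lipschitz continuous and can be evaluated. We show that convergence of order $(p+1)/2$ is attainable for every closed set $C$. No deterministic or randomized method does better in general, even on convex programs in two variables with a Slater point and a unique multiplier. In particular, second derivatives do not suffice for quadratic convergence. If $C$ is semialgebraic, or definable in any o-minimal structure, the optimal order is $p$, as in unconstrained optimization, and it is attained uniformly over all problems, however degenerate. In both cases, we find the worst-case number of evaluations up to an additive constant.

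\section{Introduction}

Second-order sufficient conditions serve two purposes. They certify local minimality, and they are the main hypothesis in the local convergence theory of Newton-type methods. Consider the problem
\begin{equation}\label{eq:P}\tag{P}
\min\{f_0(x)\mid F(x)\in C\}
\end{equation}
with smooth data $f_0\colon\R^n\to\R$, $F\colon\R^n\to\R^m$ and a nonempty closed set $C\subset\R^m$. For the first purpose, very little is needed. It was shown in \cite{BGYZZ}, and by means of calculus rules in \cite{BM}, that a condition involving the second subderivative of the indicator function of $C$ is sufficient for a stable form of minimality. No constraint qualification or regularity of $C$ is required, and each critical direction may use its own, possibly abnormal, multiplier. Benko and Mehlitz ask in \cite[Section~7]{BM} whether this condition also serves the second purpose.

The available convergence results assume more. For standard nonlinear programs, fast convergence without constraint qualifications is known when a single Lagrange multiplier works for all critical directions, see \cite{FS,IS,Wright}. Anitescu \cite{Anitescu} allows direction-dependent multipliers and obtains superlinear convergence from quadratically constrained subproblems, but he assumes the Mangasarian--Fromovitz condition. Beyond polyhedral sets, additional regularity is customary. The augmented Lagrangian analysis in \cite{DM}, which builds on \cite{BM}, needs a locally unique multiplier. The recent stratified Gauss--Newton method for nonlinear semidefinite programs in \cite{BDFL} converges quadratically under second-order sufficiency and the strict Robinson condition. These results leave open whether the extra assumptions reflect the methods or the problem itself. To decide this, one needs lower bounds valid for all methods. Such bounds are known for equations and for unconstrained minimization, see \cite{ASS,BWW,NY}, but they do not capture the effect of degenerate constraints.

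Here, we settle the question in terms of evaluation complexity. A method may evaluate the derivatives of $f_0$ and $F$ up to order $p\ge2$, which are assumed to be Lipschitz continuous. As usual in this theory, see \cite{CGT}, we count evaluations and not the work spent on subproblems. Put
\[
q:=\frac{p+1}2 .
\]
We first show that $\log_q\ln(1/\varepsilon)+2$ evaluations suffice to locate a nearby minimizer up to $\varepsilon$, whatever the set $C$ and the dimensions are. This part is elementary. Our first main result says that it cannot be improved by more than an additive constant: there is a closed convex set $C\subset\R^3$ for which no method has order larger than $q$. The hard instances are convex, have a Slater point, and satisfy the second-order condition with a unique multiplier. Thus, for general convex sets, the best order with second derivatives is $3/2$, and quadratic convergence takes third derivatives.

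Our second main result says that this loss disappears if $C$ is definable in an o-minimal structure. This covers nonlinear, disjunctive, second-order cone, semidefinite, and exponential cone programs as well as rank and conic complementarity constraints. The data $f_0$ and $F$ need not be definable. For each such set, the worst-case number of evaluations is
\[
\log_p\ln(1/\varepsilon)+O(1),
\]
and the $O(1)$ term does not depend on the individual problem. This is much stronger than an asymptotic rate, which may set in arbitrarily late if a constraint is almost active or a Jacobian is almost singular. In fact, already for two inequality constraints, a single step cannot have a uniform order larger than $q$. We show that the total loss caused by the slow steps is bounded nevertheless.

We proceed as follows. Section~\ref{sec:pre} recalls the second-order condition and fixes the model of computation. Arbitrary closed sets are treated in Section~\ref{sec:closed} and definable sets in Section~\ref{sec:tame}. Section~\ref{sec:lower} contains the lower bounds and ends with Theorem~\ref{thm:main}, which combines our results. Some final comments are given in Section~\ref{sec:end}.

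\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Vectors carry the Euclidean norm, and matrices and multilinear mappings carry the induced operator norm. The closed ball of radius $r$ around $x$ is $\B_r(x)$, and $\B:=\B_1(0)\subset\R^n$. For a matrix $A$, we write $A^\dagger$ for its pseudoinverse and $\sv_i(A)$ for its $i$-th largest singular value, which is zero if $i$ exceeds the rank. Thus, $\sv_{i+1}(A)$ is the distance of $A$ to the matrices of rank at most $i$, and each $\sv_i$ is $1$-Lipschitz. For a smooth mapping $H$, the matrix $\nabla^2H(x)[u]$ is the derivative of the Jacobian $\nabla H$ at $x$ in direction $u$, so that $\nabla^2H(x)[u]u=\nabla^2H(x)(u,u)$.

An integer $p\ge2$ is fixed throughout, $q:=(p+1)/2$, and $G:=(f_0,F)$. We say that $x^k\to\xb$ with R-order at least $\vartheta>1$ if $\norm{x^k-\xb}\le\exp(-c\vartheta^k)$ holds for some $c>0$ and all large $k$.

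\subsection{Second-order sufficient conditions}

For $\yb\in C$, let $T_C(\yb)$ be the tangent cone. The second subderivative of the indicator function of $C$, see \cite[Definition~13.3]{RW}, is
\[
\mathrm d^2\delta_C(\yb;\lambda)(v)=\liminf_{t\downarrow0,\ v'\to v,\ \yb+tv'\in C}\frac{-2\skalp{\lambda,v'}}{t}.
\]
A direction $u$ is critical at a feasible point $\xb$ if $\nabla F(\xb)u\in T_C(F(\xb))$ and $\skalp{\nabla f_0(\xb),u}\le0$. The next result is \cite[Theorem~3.3]{BGYZZ} and \cite[Theorem~5.2]{BM}.

\begin{proposition}\label{prop:BM}
Let $G$ be twice continuously differentiable and let $\xb$ be feasible for \eqref{eq:P}. Suppose that every critical direction $u\ne0$ admits $\alpha\ge0$ and $\lambda\in\R^m$ with
\begin{equation}\label{eq:SOSC}
\begin{gathered}
\alpha\nabla f_0(\xb)+\nabla F(\xb)^\top\lambda=0,\\
\alpha\nabla^2f_0(\xb)(u,u)+\skalp{\lambda,\nabla^2F(\xb)(u,u)}+\mathrm d^2\delta_C(F(\xb);\lambda)(\nabla F(\xb)u)>0 .
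\end{gathered}
\end{equation}
Then there is $\sigma>0$ such that all $x$ near $\xb$ satisfy
\begin{equation}\label{eq:growth}
\max\{f_0(x)-f_0(\xb),\,\dist(F(x),C)\}\ge\sigma\norm{x-\xb}^2 .
\end{equation}
\end{proposition}

Following Penot \cite{Penot}, a feasible point with property \eqref{eq:growth} is called an essential local minimizer of second order. Our upper bounds use only \eqref{eq:growth}, while the instances in our lower bounds satisfy \eqref{eq:SOSC} with $\alpha=1$ and a single multiplier. Hence, the optimal orders are the same for all variants of the condition in between.

\subsection{Problem classes and methods}

\begin{definition}\label{def:class}
Let $0<\sigma\le1\le L$ and $0<\delta\le1$. The class $\mathcal P=\mathcal P(C,n,\sigma,L,\delta)$ consists of all problems \eqref{eq:P} with the following properties.
\begin{enumerate}
\item On $\B$, the mapping $G$ is $p$ times continuously differentiable, $\norm{\nabla^jG}\le L$ holds for $1\le j\le p$, and $\nabla^pG$ is $L$-Lipschitz.
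\item There is a feasible point $\xb$ with $\norm{\xb}\le\delta$ such that \eqref{eq:growth} holds for all $x\in\B$.
\end{enumerate}
\end{definition}

The point $\xb$ is the unique minimizer of \eqref{eq:P} in $\B$, and we call it the solution. The origin plays the role of a starting point. If $\nabla^pG$ is locally Lipschitz and Proposition~\ref{prop:BM} applies, then shifting a starting point near $\xb$ to the origin and rescaling $x$ puts the problem into such a class, with $\sigma$ and $L$ independent of the starting point.

Let $T=(T_0,T_F)$ be the Taylor polynomial of degree $p$ of $G$ at $x\in\B$. By (a), $\nabla^2G$ is $L$-Lipschitz on $\B$, and
\begin{equation}\label{eq:taylor}
\norm{G(z)-T(z)}\le L\norm{z-x}^{p+1},\qquad
\norm{\nabla G(z)-\nabla T(z)}\le L\norm{z-x}^{p}\qquad\forall z\in\B .
\end{equation}

A \emph{method} generates points $x^0,x^1,\ldots\in\B$, where $x^k$ is an arbitrary function of the Taylor polynomials of $G$ at $x^0,\ldots,x^{k-1}$. It has full knowledge of $C$ and of the constants of the class. A randomized method may, in addition, depend measurably on a random seed. The \emph{evaluation complexity} $\mathcal N(\varepsilon)$ of $\mathcal P$ is the least $k$ for which some randomized method achieves $\norm{x^k-\xb}\le\varepsilon$ with probability at least $1/2$ on each problem in $\mathcal P$. All our upper bounds are attained by deterministic methods without memory.

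\subsection{Definable sets}

We call a set definable if it is definable in some o-minimal structure on the real field, see \cite{DM96}. Examples are the semialgebraic sets and the sets described by finitely many polynomials and exponentials. The only property we need is the existence of so-called $\Lambda^3$-regular stratifications, see \cite{Fischer,KP}. We use it in the following form.

\begin{proposition}\label{prop:strat}
For a closed definable set $C\subset\R^m$, there are a finite partition $\mathcal M$ of $C$ and a constant $K_0$ such that each $M\in\mathcal M$ has the following properties.
\begin{enumerate}
\item In suitable linear coordinates $y=(y',y'')\in\R^d\times\R^{m-d}$, where $d=\dim M$, the set $M$ is the graph of a $C^3$ mapping $\psi$ on an open set $U\subset\R^d$, and
\[
\norm{\nabla^j\psi(y')}\le K_0\min\{1,\dist(y',\R^d\setminus U)\}^{1-j}\qquad\forall y'\in U,\ j=1,2,3 .
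\]
\item The set $\operatorname{cl}M\setminus M$ is covered by members of $\mathcal M$ of dimension less than $d$.
\end{enumerate}
\end{proposition}

We refer to the members of $\mathcal M$ as strata.

\begin{lemma}\label{lem:strata}
In the setting of Proposition~\ref{prop:strat}, there are $K\ge1$ and, for each stratum $M$, an open set $O_M\supset M$ and a $C^3$ mapping $\varphi_M$ on $O_M$ such that the following holds.
\begin{enumerate}
\item We have $\varphi_M=0$ on $M$, and $\dist(y,C)\le\norm{\varphi_M(y)}$ for all $y\in O_M$.
\item Let $y\in M$ have distance at least $\gamma\in(0,1]$ from all strata of smaller dimension. Then $\B_{\gamma/K}(y)\subset O_M$, and on this ball the derivatives of $\varphi_M$ of orders $1,2,3$ are bounded by $K\gamma^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $O_M:=U\times\R^{m-d}$, and let $\varphi_M(y)$ be a sufficiently large multiple of $y''-\psi(y')$, or zero if $d=m$. This gives (a). Let $y$ be as in (b). If $U\ne\R^d$, take a point $u\in\R^d\setminus U$ nearest to $y'$. On the segment $[y',u)\subset U$, the mapping $\psi$ is $K_0$-Lipschitz, so it has a limit at $u$. This produces a point of $\operatorname{cl}M\setminus M$ whose distance from $y$ is at most a constant times $\norm{u-y'}$. By Proposition~\ref{prop:strat}\,(b), we get $\norm{u-y'}\ge c\gamma$ for a constant $c>0$. Assertion (b) now follows from the bounds on $\nabla^j\psi$ in the ball of radius $c\gamma/2$ around $y'$. For $U=\R^d$, it is immediate.
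\end{proof}

\section{Superlinear convergence for arbitrary closed sets}\label{sec:closed}

Without a constraint qualification, replacing $F$ by its Taylor polynomial can make the feasible set empty. We therefore relax the constraint by the size of the Taylor remainder. Define
\[
\Delta:=\frac{\sigma}{16L},\qquad \theta:=2^q\sqrt{2L/\sigma},\qquad \delta_*:=(2\cdot4^q\theta)^{-4},
\]
and note that $\delta_*\le\theta^{-2}\le\Delta\le1/16$. Given $x$ and the Taylor polynomial $T$ at $x$, consider
\begin{equation}\label{eq:sub}
\min_z\bigl\{T_0(z)\ \big|\ \dist(T_F(z),C)\le L\norm{z-x}^{p+1},\ \norm{z-x}\le\Delta\bigr\}.
\end{equation}

\begin{lemma}\label{lem:step}
Fix a problem in $\mathcal P$ with $\delta\le\delta_*$, and let $r:=\norm{x-\xb}\le\delta_*$. Then \eqref{eq:sub} has a global minimizer, and each global minimizer $\hat z$ satisfies
\begin{equation}\label{eq:step}
\norm{\hat z-\xb}\le\theta r^q,\qquad r/2\le s:=\norm{\hat z-x}\le2r .
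\end{equation}
Moreover, the ball $D:=\B_{\theta(2s)^q}(\hat z)$ satisfies $\xb\in D\subset\B_{r^{5/4}}(\xb)$.
\end{lemma}
\begin{proof}
The feasible set of \eqref{eq:sub} is a compact subset of $\B$. By \eqref{eq:taylor}, it contains $\xb$. Hence, $\hat z$ exists and $T_0(\hat z)\le T_0(\xb)$. Using \eqref{eq:taylor} again, we find
\[
f_0(\hat z)-f_0(\xb)\le Ls^{p+1}+Lr^{p+1},\qquad \dist(F(\hat z),C)\le2Ls^{p+1},
\]
so \eqref{eq:growth} gives
\[
\sigma\norm{\hat z-\xb}^2\le2L\max\{r,s\}^{p+1}.
\]
If $s>2r$, then $\norm{\hat z-\xb}>s/2$, which leads to the contradiction $\sigma s^2/4<2L\Delta s^2=\sigma s^2/8$. Thus, $s\le2r$, and $\norm{\hat z-\xb}\le\theta r^q$ follows. Since $\theta r^{q-1}\le\theta\delta_*^{1/4}\le1/16$, we also get $s\ge r/2$. Consequently, $\xb\in D$. The diameter of $D$ is at most $2\theta(4r)^q\le r^{q-1/4}\le r^{5/4}$.
\end{proof}

\begin{theorem}\label{thm:closed}
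Let $C$ be closed and $\delta\le\delta_*$. Put $x^0:=0$, and let $x^{k+1}$ be a global minimizer of \eqref{eq:sub} for $x:=x^k$. Then, for each problem in $\mathcal P$ and each $k\ge0$,
\[
\norm{x^{k+1}-\xb}\le\theta\norm{x^k-\xb}^q,\qquad \norm{x^k-\xb}\le\exp(-q^{k-1}).
\]
\end{theorem}
\begin{proof}
The first estimate follows from Lemma~\ref{lem:step} by induction. The numbers $a_k:=\theta\norm{x^k-\xb}^{q-1}$ then satisfy $a_{k+1}\le a_k^q$ and $a_0\le1/16$. Hence, $\norm{x^k-\xb}^{q-1}\le a_k\le\exp(-q^k)$.
\end{proof}

For $p=2$, subproblem \eqref{eq:sub} is a relaxed version of the one used by Anitescu \cite{Anitescu}, and the idea of playing quadratic growth against a cubic model error is taken from there. His constraint qualification allows him to work with stationary points of the subproblem. We use global minimizers and need no assumption on the constraints. In this generality, \eqref{eq:growth} cannot be replaced by the usual quadratic growth of $f_0$ on the feasible set.

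\begin{example}
Let $\zeta$ be a smooth function supported in $\B$ with $\zeta(0)=1$ and $\zeta<1$ elsewhere. Take $C:=\R_-$, $f_0:=0$, and $F(x):=\varepsilon^{p+1}(1-\zeta((x-a)/\varepsilon))$ with $\norm a\le\delta$. The derivatives up to order $p+1$ are bounded independently of $\varepsilon\le1$. The feasible set is $\{a\}$, so the usual quadratic growth holds with every constant. However, $F$ is constant outside $\B_\varepsilon(a)$, and locating $a$ up to $\varepsilon$ takes on the order of $\varepsilon^{-n}$ evaluations.
\end{example}

\section{Uniform convergence of order $p$ for definable sets}\label{sec:tame}

In this section, $C$ is closed and definable, the objects from Lemma~\ref{lem:strata} are fixed, and $\delta\le\delta_*$.

\subsection{The corrected step}

Lemma~\ref{lem:step} provides a ball $D$ which contains the solution. We now select a point of $D$ at which the Taylor model is as degenerate as the problem appears to be at the current scale. No further evaluation is needed. Given $x$, the next iterate $x^+$ is found as follows.
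\begin{enumerate}[label=\arabic*.]
\item Compute $\hat z$, $s$, and $D$ as in Lemma~\ref{lem:step}.
\item Among the strata with $\dist(F(x),M)\le\sqrt s$, choose one of least dimension. If there is none, or if $T_F(D\cup\{x\})\not\subset O_M$, return $x^+:=\hat z$.
\item Put $\tilde H_1:=\varphi_M\circ T_F$ and $\tilde H_2:=(T_0,\tilde H_1)$. For $j=1,2$, let $\rho_j$ be the number of singular values of $\nabla\tilde H_j(x)$ which exceed $\sqrt s$. Return a minimizer $x^+$ over $D$ of
\[
\Psi(z):=\norm{\tilde H_1(z)}+\sv_{\rho_1+1}(\nabla\tilde H_1(z))+\sv_{\rho_2+1}(\nabla\tilde H_2(z)).
\]
\end{enumerate}

Both ingredients are known in other settings. Thresholding at the square root of an error estimate is the identification technique of Facchinei, Fischer, and Kanzow \cite{FFK}, see also \cite{Wright} and, for strata of the semidefinite cone, \cite{BDFL}. Imposing the rank deficiency of a Jacobian as an additional equation is the idea of deflation for singular systems, see \cite{LVZ}. Our task is to show that \eqref{eq:growth} makes this step accurate, with constants that are controlled even when the guessed stratum and ranks are not those of the solution.

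\subsection{Analysis of a single step}

Fix a problem in $\mathcal P$ and put $\yb:=F(\xb)$. Its \emph{characteristic numbers} are
\begin{itemize}
\item the distances $\dist(\yb,M)$ for $M\in\mathcal M$, and
\item the singular values of the Jacobians of $\varphi_M\circ F$ and $(f_0,\varphi_M\circ F)$ at $\xb$, for all $M\in\mathcal M$ with $\yb\in O_M$.
\end{itemize}
Let $\mathcal A$ consist of $1/2$ and of all characteristic numbers in $(0,1/2)$. The elements of $\mathcal A$ can be arbitrarily small, but there are at most
\[
\nu:=1+(2n+1)|\mathcal M|
\]
of them. For $0<r\le\delta_*$, set
\[
\gamma(r):=\min\{a\in\mathcal A\mid a>r^p\}.
\]
Then each characteristic number is either at most $r^p$ or at least $\gamma(r)$.

\begin{proposition}\label{prop:key}
There is $N>0$, depending only on $p,n,\sigma,L$ and the objects from Lemma~\ref{lem:strata}, such that, for each problem in $\mathcal P$ and each $x$ with $0<r:=\norm{x-\xb}\le\delta_*$,
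\[
\norm{x^+-\xb}\le\min\{r^{5/4},\ \gamma(r)^{-N}r^p\}.
\]
\end{proposition}
\begin{proof}
The first bound holds since $x^+\in D$. Put $\gamma:=\gamma(r)$. We write $a\lesssim b$ if $a\le\gamma^{-N'}b$ for an exponent $N'$ which depends only on the quantities listed in the statement. As $\gamma\le1/2$, this notation absorbs all constants depending on these quantities.

We may assume $r\le\gamma^{N_0}$, where $N_0$ is an exponent of the same kind. Indeed, otherwise $r^{5/4}\le1\le\gamma^{-pN_0}r^p$. We will enlarge $N_0$ finitely many times, and no exponent hidden in $\lesssim$ will depend on it.

\emph{Step 1: the stratum and the ranks.}
We have $\norm{F(x)-\yb}\le Lr$. For large $N_0$, \eqref{eq:step} yields $r^p+Lr\le\sqrt s<\gamma-Lr$. Hence, a stratum is within $\sqrt s$ of $F(x)$ if and only if it is within $r^p$ of $\yb$. The stratum containing $\yb$ is one of these. The chosen stratum $M$ therefore satisfies $\dist(\yb,M)\le r^p$, and all strata of smaller dimension have distance at least $\gamma$ from $\yb$.

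Pick $y\in M$ with $\norm{y-\yb}\le2r^p$, and apply Lemma~\ref{lem:strata}\,(b) with $\gamma/2$. For large $N_0$, it shows that $\B_{\gamma/(4K)}(\yb)\subset O_M$ and that the first three derivatives of $\varphi_M$ are $\lesssim1$ on this ball. Thus,
\[
H_1:=\varphi_M\circ F,\qquad H_2:=(f_0,H_1)
\]
are defined on $W:=\B_{\gamma/(8KL)}(\xb)\subset\B$. On $W$, their first and second derivatives and the Lipschitz constants of their second derivatives are $\lesssim1$. Furthermore,
\begin{equation}\label{eq:H1}
\norm{H_1(\xb)}\lesssim r^p,\qquad \dist(F(z),C)\le\norm{H_1(z)}\quad\forall z\in W.
\end{equation}
The set $D\cup\{x\}$ lies in $\B_r(\xb)$. For large $N_0$, this ball lies in $W$, and \eqref{eq:taylor} shows that $T_F$ maps it into $\B_{\gamma/(4K)}(\yb)$. So the method reaches its third instruction, and \eqref{eq:taylor} gives
\begin{equation}\label{eq:model}
\norm{\tilde H_j(z)-H_j(z)}+\norm{\nabla\tilde H_j(z)-\nabla H_j(z)}\lesssim r^p\qquad\forall z\in\B_r(\xb),\ j=1,2 .
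\end{equation}

Let $A_j:=\nabla H_j(\xb)$. Its singular values are characteristic numbers, and $\norm{\nabla\tilde H_j(x)-A_j}\lesssim r$. Hence, for large $N_0$, exactly $\rho_j$ singular values of $A_j$ are at least $\gamma$, and the others are at most $r^p$. Replacing the latter by zero, we get a matrix $\hat A_j$ of rank $\rho_j$ with
\[
\norm{A_j-\hat A_j}\le r^p,\qquad\norm{\hat A_j^\dagger}\le1/\gamma .
\]
Let $P_j:=I-\hat A_j\hat A_j^\dagger$ and $Q_j:=I-\hat A_j^\dagger\hat A_j$, so that $P_j\hat A_j=0$ and $\hat A_jQ_j=0$. Define the seminorm
\[
\Gamma(u):=\norm{A_1u}+\sum_{j=1}^2\norm{P_j\nabla^2H_j(\xb)[u]Q_j},\qquad u\in\R^n .
\]

\emph{Step 2: we have $\norm u\lesssim\Gamma(u)$ for all $u$.}
Let $\norm u=1$ and $\eta:=\max\{\Gamma(u),r\}$. We show that $\eta<\gamma^{N_1}$ is impossible for a sufficiently large exponent $N_1$ which does not depend on $N_0$. Choosing $N_0>N_1$ then gives $\Gamma(u)\ge\gamma^{N_1}$.

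Suppose that $\eta<\gamma^{N_1}$. We first make an observation. Let $j\in\{1,2\}$ and $\beta\in\{\eta,\sqrt\eta\}$ satisfy $\norm{A_ju}\lesssim\beta$. Then $\norm{u-Q_ju}=\norm{\hat A_j^\dagger\hat A_ju}\lesssim\beta$. The vector $v:=-\hat A_j^\dagger\nabla^2H_j(\xb)(u,u)$ satisfies $\norm v\lesssim1$ and
\[
\hat A_jv+\nabla^2H_j(\xb)(u,u)=P_j\nabla^2H_j(\xb)[u]Q_ju+P_j\nabla^2H_j(\xb)[u](u-Q_ju).
\]
Consequently, $\norm{A_jv+\nabla^2H_j(\xb)(u,u)}\lesssim\beta$. For large $N_1$, the points
\[
z_\pm:=\xb\pm\sqrt\beta\,u+\tfrac12\beta v
\]
lie in $W$ and have distance at least $\sqrt\beta/2$ from $\xb$. A second-order Taylor expansion at $\xb$, together with \eqref{eq:H1} and $r^p\le\beta^{3/2}$, yields
\begin{equation}\label{eq:flat}
\norm{H_j(z_\pm)-H_j(\xb)}\lesssim\beta^{3/2},\qquad \dist(F(z_\pm),C)\lesssim\beta^{3/2}.
\end{equation}
For large $N_1$, the last distance is less than $\sigma\beta/4$. Hence, \eqref{eq:growth} forces
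\begin{equation}\label{eq:up}
f_0(z_\pm)-f_0(\xb)\ge\sigma\beta/4 .
\end{equation}

Since $\norm{A_1u}\le\eta$, the observation applies with $j=1$ and $\beta=\eta$. The left-hand side of \eqref{eq:up} then equals $\pm\sqrt\eta\,\skalp{\nabla f_0(\xb),u}$ up to an error $\lesssim\eta$. As both signs occur, we get $|\skalp{\nabla f_0(\xb),u}|\lesssim\sqrt\eta$, and so $\norm{A_2u}\lesssim\sqrt\eta$. Thus, the observation also applies with $j=2$ and $\beta=\sqrt\eta$. But $f_0$ is a component of $H_2$, so \eqref{eq:flat} and \eqref{eq:up} now give $\beta\lesssim\beta^{3/2}$, i.e., $1\lesssim\eta^{1/4}$. For large $N_1$, this is a contradiction.

\emph{Step 3: the error of $x^+$.}
By \eqref{eq:H1}, \eqref{eq:model}, and $\sv_{\rho_j+1}(A_j)\le r^p$, we have $\Psi(\xb)\lesssim r^p$. Since $\xb\in D$, also $\Psi(x^+)\lesssim r^p$. Put $u:=x^+-\xb$, and recall that $\norm u\le r$. From \eqref{eq:model}, we get $\norm{H_1(x^+)}\lesssim r^p$, and therefore
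\[
\norm{A_1u}\lesssim r^p+\norm u^2 .
\]
We also get matrices $B_j$ of rank at most $\rho_j$ with $\norm{\nabla H_j(x^+)-B_j}\lesssim r^p$. They satisfy
\begin{equation}\label{eq:B}
\norm{B_j-\hat A_j-\nabla^2H_j(\xb)[u]}\lesssim r^p+\norm u^2 .
\end{equation}
In particular, $\norm{B_j-\hat A_j}\lesssim\norm u+r^p$. For large $N_0$, all nonzero singular values of $B_j$ are thus at least $\gamma/2$, i.e., $\norm{B_j^\dagger}\le2/\gamma$. The identity
\[
P_jB_jQ_j=P_jB_jB_j^\dagger B_jQ_j=P_j(B_j-\hat A_j)B_j^\dagger(B_j-\hat A_j)Q_j
\]
shows $\norm{P_jB_jQ_j}\lesssim r^p+\norm u^2$. Together with \eqref{eq:B}, this gives $\Gamma(u)\lesssim r^p+\norm u^2$. By Step~2, we arrive at $\norm u\lesssim r^p+r\norm u$. For large $N_0$, the last term can be absorbed on the left, which completes the proof.
\end{proof}

\subsection{Counting the slow steps}

By Proposition~\ref{prop:key}, a step can fall noticeably short of order $p$ only if $\ln(1/r)$ is comparable to $\ln(1/a)$ for some $a\in\mathcal A$. Since $\ln(1/r)$ grows geometrically in any case, each element of $\mathcal A$ causes only a bounded delay. This accounting resembles the count of crossover events by Vavasis and Ye \cite{VY} in linear programming.

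\begin{theorem}\label{thm:tame}
Let $C$ be closed and definable, and let $\delta\le\delta_*$. Put $x^0:=0$ and $x^{k+1}:=(x^k)^+$. Then there is $c>0$, depending only on $p,C,n,\sigma,L$, such that
\[
\norm{x^k-\xb}\le\exp(-c\,p^k)\qquad\forall k\ge0
\]
holds for all problems in $\mathcal P$. Moreover, each individual problem satisfies $\norm{x^{k+1}-\xb}=O(\norm{x^k-\xb}^p)$.
\end{theorem}
\begin{proof}
Put $r_k:=\norm{x^k-\xb}$. If $r_k=0$, all later errors vanish by Lemma~\ref{lem:step}, so we consider only indices with $r_k>0$. Let $\ell_k:=\ln(1/r_k)$ and $\gamma_k:=\gamma(r_k)$. Then $\ell_0\ge1$, and Proposition~\ref{prop:key} gives
\[
\ell_{k+1}\ge\tfrac54\ell_k,\qquad \ell_{k+1}\ge p\ell_k-N\ln(1/\gamma_k).
\]
Fix $a\in\mathcal A$, and let $k_0<k_1<\cdots$ be the indices with $\gamma_k=a$. From $a>r_{k_0}^p$, we obtain
\[
\ln(1/a)<p\ell_{k_0}\le(4/5)^i\,p\ell_{k_i}.
\]
Therefore,
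\[
\frac{\ell_{k_i+1}}{p\ell_{k_i}}\ge\kappa_i:=\max\{1/p,\ 1-N(4/5)^i\}.
\]
The numbers $\kappa_i$ lie in $(0,1]$, and $\kappa:=\prod_{i\ge0}\kappa_i$ is positive. We multiply the ratios $\ell_{j+1}/(p\ell_j)$ for $j<k$ and group them by the value of $\gamma_j$. There are at most $\nu$ groups, so $\ell_k\ge\kappa^\nu p^k\ell_0$. This proves the first claim with $c:=\kappa^\nu$. The second one follows from Proposition~\ref{prop:key} and $\gamma_k\ge\min\mathcal A>0$.
\end{proof}

For $p=2$, we thus obtain quadratic convergence under the hypothesis of Proposition~\ref{prop:BM} alone, even if no Lagrange multiplier exists. In contrast to the local results in \cite{BDFL,FS,Wright}, neither the admissible distance $\delta_*$ of the starting point nor the constant $c$ deteriorates when the problem approaches a more degenerate one. The price is that our subproblems are much harder.

\section{Lower bounds}\label{sec:lower}

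\subsection{Hiding the solution}

We use nested bump functions in the tradition of the resisting oracles of Nemirovski and Yudin \cite{NY}. Fix a smooth function $\chi\colon\R\to[0,1]$ which is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$. Let $\Lambda\ge1$ bound its derivatives up to order $p+1$.

Let $\Omega$ be the compact space of all sequences $\omega=(\omega_k)_{k\ge1}$ with
\[
\omega_k\in\{i\,4^{-k}\mid i=0,\ldots,4^k-1\}.
\]
We draw $\omega$ at random, with independent and uniformly distributed entries. Suppose that positive numbers $R_k$ and $h_k$ satisfy
\begin{equation}\label{eq:scales}
R_1=\delta,\qquad h_k\le R_k/20,\qquad R_{k+1}=4^{-k-1}h_k .
\end{equation}
With $\xi_0:=0$, define
\begin{gather*}
\xi_k(\omega):=\sum_{i\le k}\omega_ih_i,\qquad \xi(\omega):=\lim_{k\to\infty}\xi_k(\omega),\\
I_k:=[\xi_{k-1}-R_k,\ \xi_{k-1}+R_k],\qquad \chi_k(t):=\chi\bigl((t-\xi_{k-1})/R_k\bigr).
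\end{gather*}
We omit the argument $\omega$ when it is clear. As $h_k+R_{k+1}\le R_k/10$, the interval $I_{k+1}$ lies in the interior of the middle half of $I_k$, where $\chi_k=1$. In particular, $\xi$ lies in the middle half of every $I_k$. For fixed $\omega_1,\ldots,\omega_{k-1}$, the $4^k$ possible intervals $I_{k+1}$ are pairwise disjoint, since their centers are at least $4R_{k+1}$ apart.

\begin{lemma}\label{lem:hide}
Let $G^\omega$, $\omega\in\Omega$, be the data of problems whose solutions $\xb^\omega$ have first coordinate $\xi(\omega)$. Suppose that, for each $k\ge1$, the mapping $G^\omega$ coincides on $\{x\mid x_1\notin I_{k+1}\}$ with a smooth mapping $G^{\omega,k}$ which depends only on $\omega_1,\ldots,\omega_k$. Then, for each randomized method and each integer $j\ge0$, with probability at least $1-4^{-j}/3$,
\[
\norm{x^k-\xb^\omega}\ge R_{j+k+2}/2\qquad\forall k\ge0 .
\]
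\end{lemma}
\begin{proof}
Fix the random seed. Let $\tilde x^k$ be the points which the method generates if its query at $\tilde x^k$ is answered with the Taylor polynomial of $G^{\omega,j+k+1}$. Then $\tilde x^k$ depends only on $\omega_1,\ldots,\omega_{j+k}$. Given these entries, $I_{j+k+2}$ is uniformly distributed among $4^{j+k+1}$ disjoint intervals. Hence, the event $\tilde x^k_1\in I_{j+k+2}$ has probability at most $4^{-j-k-1}$. With probability at least $1-4^{-j}/3$, none of these events occurs. In that case, all answers agree with those for $G^\omega$, so $x^k=\tilde x^k$ for all $k$. The estimate follows since $\xi$ lies in the middle half of $I_{j+k+2}$.
\end{proof}

\subsection{A convex set with optimal order $(p+1)/2$}

A bump of width $R$ can hide a change of size $R^{p+1}$ in the constraint mapping. We construct a convex set which converts this change into a displacement of the solution of size roughly $R^q$. The difficulty is to do so at infinitely many nested scales with a fixed growth constant.

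Starting from $R_1:=\delta$, define recursively
\[
\mu_k:=8^{-k^2},\qquad \beta_k:=R_k^{p+1}/\Lambda,\qquad h_k:=\tfrac15\,4^{-k}\sqrt{\mu_k\beta_k},\qquad R_{k+1}:=4^{-k-1}h_k .
\]
Then $h_k\le4^{-k}R_k/5$ and $R_{k+1}\le16^{-k}R_k/20$. Hence, \eqref{eq:scales} holds, and
\begin{equation}\label{eq:ratios}
\beta_{k+1}\le16^{-k}\beta_k/16,\qquad \mu_{k+1}\le16^{-k}\mu_k/32,\qquad h_{k+1}\le h_k/2 .
\end{equation}
Furthermore, $\ln(1/R_{k+1})=q\ln(1/R_k)+O(k^2)$. Dividing by $q^{k+1}$ and summing, we get
\begin{equation}\label{eq:decay}
\ln(1/R_k)=O(q^k).
\end{equation}

Put $b_k(\omega):=\sum_{i\le k}\omega_i\beta_i$ and $b(\omega):=\lim_kb_k(\omega)$. For $\omega\in\Omega$, we introduce the affine functions
\begin{align*}
\psi_\omega(a)&:=\sum_{k\ge1}\mu_k\Bigl(\omega_k\bigl(a-b_{k-1}(\omega)\bigr)-\tfrac12\beta_k\omega_k^2\Bigr),&&a\in\R,\\
l_\omega(y)&:=y_3-2\xi(\omega)y_1+\xi(\omega)^2+\psi_\omega(y_2),&&y\in\R^3 .
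\end{align*}
The slope of $\psi_\omega$ lies in $[0,1/4]$, and $0\le\xi(\omega)\le\delta/10$. So $\norm{\nabla l_\omega}\le2$. Our closed convex set is
\[
C^*:=\{y\in\R^3\mid l_{\omega'}(y)\le0\ \ \forall\omega'\in\Omega\}.
\]
It is known to the method. What the method does not know is the function
\[
B_\omega(t):=\sum_{k\ge1}\omega_k\beta_k\chi_k(t).
\]
Writing $x=(t,w)\in\R^2$, we put $f_0(x):=w$ and $F^\omega(x):=(t,B_\omega(t),t^2-w)$. Then \eqref{eq:P} with $C:=C^*$ reads
\begin{equation}\label{eq:Pw}\tag{P$_\omega$}
\min\bigl\{w\ \big|\ (t-\xi(\omega'))^2+\psi_{\omega'}(B_\omega(t))\le w\ \ \forall\omega'\in\Omega\bigr\}.
\end{equation}
The next inequality is the reason for our choice of $\psi_\omega$.

\begin{lemma}\label{lem:active}
For all distinct $\omega,\omega'\in\Omega$, we have
\[
\psi_\omega(b(\omega))-\psi_{\omega'}(b(\omega))>(\xi(\omega)-\xi(\omega'))^2 .
\]
\end{lemma}
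\begin{proof}
Let $k$ be the first index with $\omega_k\ne\omega_k'$. We compare the two series term by term. The terms with index less than $k$ coincide. Write $b(\omega)-b_{k-1}(\omega)=\omega_k\beta_k+e$ with $0\le e\le2\beta_{k+1}$. The difference of the terms with index $k$ is
\[
\mu_k\Bigl(\tfrac12\beta_k(\omega_k-\omega_k')^2+(\omega_k-\omega_k')e\Bigr)\ge\tfrac12\,16^{-k}\mu_k\beta_k-2\mu_k\beta_{k+1}.
\]
For $i>k$, the $i$-th term of $\psi_\omega(b(\omega))$ is nonnegative. The $i$-th term of $\psi_{\omega'}(b(\omega))$ is at most $2\mu_i\beta_k$, because $b(\omega)$ and $b_{i-1}(\omega')$ both lie in $b_{k-1}(\omega)+[0,2\beta_k]$. By \eqref{eq:ratios}, the total difference is at least
\[
\tfrac12\,16^{-k}\mu_k\beta_k-2\mu_k\beta_{k+1}-4\mu_{k+1}\beta_k\ge\tfrac14\,16^{-k}\mu_k\beta_k=\tfrac{25}4h_k^2 .
\]
On the other hand, $|\xi(\omega)-\xi(\omega')|\le2h_k$.
\end{proof}

\begin{lemma}\label{lem:instances}
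Each problem \eqref{eq:Pw} belongs to $\mathcal P(C^*,2,1/10,3,\delta)$, and its solution is $\xb=(\xi(\omega),\psi_\omega(b(\omega)))$. Its constraints are convex and admit a Slater point. There is exactly one Lagrange multiplier at $\xb$, and it satisfies \eqref{eq:SOSC} with $\alpha=1$ for all critical directions $u\ne0$.
\end{lemma}
\begin{proof}
For $1\le j\le p+1$, the $j$-th derivative of $\omega_k\beta_k\chi_k$ is bounded by $R_k^{p+1-j}\le1$ and vanishes outside $I_k\setminus I_{k+1}$. These sets are pairwise disjoint. Hence, the series for $B_\omega$ converges in $C^p$, we have $|B_\omega^{(j)}|\le1$ for $1\le j\le p$, and $B_\omega^{(p)}$ is $1$-Lipschitz. This gives Definition~\ref{def:class}\,(a) with $L=3$. Since $|B_\omega''|\le1$ and the slopes of the functions $\psi_{\omega'}$ lie in $[0,1/4]$, all constraints are convex. Increasing $w$ at a feasible point produces a Slater point.

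Write $\xb=(\xi,\bar w)$. Then $0\le\bar w\le\beta_1/2\le\delta/2$, so $\norm{\xb}\le\delta$. We have $B_\omega(\xi)=b(\omega)$ and $B_\omega'(\xi)=B_\omega''(\xi)=0$. By Lemma~\ref{lem:active}, $\xb$ is feasible and only the constraint with index $\omega$ is active.

As $B_\omega''$ is $1$-Lipschitz, $|B_\omega(t)-b(\omega)|\le|t-\xi|^3/6$. For $x=(t,w)\in\B$, this yields
\begin{equation}\label{eq:minorant}
2\dist(F^\omega(x),C^*)\ge l_\omega(F^\omega(x))\ge\tfrac12(t-\xi)^2-(w-\bar w).
\end{equation}
Let $E$ denote the left-hand side of \eqref{eq:growth}. From \eqref{eq:minorant} and $w-\bar w\le E$, we obtain $(t-\xi)^2\le6E$ and $|w-\bar w|\le2E$. Since $|w-\bar w|\le2$, it follows that $\norm{x-\xb}^2\le10E$.

The finite convex function $\max_{\omega'}l_{\omega'}$ has a single active index at $F^\omega(\xb)$. As $\Omega$ is compact and $l_{\omega'}$ depends continuously on $\omega'$, this function is differentiable there. Hence, the normal cone to $C^*$ is the ray spanned by $\lambda:=\nabla l_\omega$. We have $\nabla F^\omega(\xb)^\top\lambda=(0,-1)^\top=-\nabla f_0(\xb)$, so $\lambda$ is the unique multiplier. Every critical direction satisfies $u_2=0$. Finally, $\skalp{\lambda,\nabla^2F^\omega(\xb)(u,u)}=2u_1^2$, and the second subderivative in \eqref{eq:SOSC} is nonnegative by convexity of $C^*$.
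\end{proof}

\begin{theorem}\label{thm:lower}
There is $c>0$, depending only on $p$ and $\delta$, such that the following statements hold.
\begin{enumerate}
\item For each randomized method, there is $\omega\in\Omega$ such that, with probability at least $2/3$, its iterates for \eqref{eq:Pw} satisfy
\[
\norm{x^k-\xb}\ge\exp(-c\,q^k)\qquad\forall k\ge0 .
\]
\item Given countably many deterministic methods, for almost every $\omega\in\Omega$, none of them converges to the solution of \eqref{eq:Pw} with an R-order larger than $q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Outside $I_{k+1}$, the function $B_\omega$ equals its $k$-th partial sum, so Lemma~\ref{lem:hide} applies. With $j=0$, \eqref{eq:decay}, and Fubini's theorem, we get (a). Letting $j\to\infty$, we see that, for each deterministic method and almost every $\omega$, there is $j$ with $\norm{x^k-\xb}\ge\exp(-c\,q^{j+k})$ for all $k$. This gives (b).
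\end{proof}

In (b), one may take a fixed scheme with all rational starting points, multiplier estimates, and parameters. Hence, for $p=2$, no scheme is locally quadratically convergent on all problems \eqref{eq:Pw}, however small the neighborhoods of the solution and of the multiplier are chosen.

The construction also shows in which respects Theorem~\ref{thm:tame} cannot be strengthened.

\begin{remark}\label{rem:poly}
Given $J\ge1$, replace $\Omega$ by the finite set of all $\omega$ with $\omega_k=0$ for $k>J$. Then $C^*$ becomes a convex polyhedron, and \eqref{eq:Pw} is a convex program with finitely many $C^\infty$ inequality constraints. Lemmas~\ref{lem:active} and~\ref{lem:instances} remain valid. For $j=0$ and $k<J$, the proof of Lemma~\ref{lem:hide} uses only the randomness of $\omega_1,\ldots,\omega_J$. So Theorem~\ref{thm:lower}\,(a) holds for all $k<J$, with $c$ independent of $J$. Thus, $q$ is also the optimal order for ordinary nonlinear programs if the bound is to be independent of the polyhedron.
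\end{remark}

\begin{example}\label{ex:onestep}
For small $R>0$, define $h>0$ by $2\Lambda h^2=R^{p+1}$, and put $B(t):=2h^2\chi(t/R)$. Consider the two problems with $C:=\R^2_-$ given by
\[
\min\{w\mid (t-h)^2\pm B(t)\le w,\ \ (t+h)^2\mp B(t)\le w\}.
\]
Arguing as in \eqref{eq:minorant}, we see that they belong to a class which does not depend on $R$, and that their solutions are $(\pm h,2h^2)$. Their data coincide near $(2R,0)$. This point is within $O(R)$ of both solutions, while the distance between the solutions is a constant multiple of $R^q$. Hence, no method without memory satisfies $\norm{x^+-\xb}=o(\norm{x-\xb}^q)$ uniformly on this class.
\end{example}

\subsection{The exact evaluation complexity}

\begin{theorem}\label{thm:main}
Let $p\ge2$, $\sigma\le1/10$, $L\ge3$, and $\delta\le\delta_*$. For $0<\varepsilon\le1/e$, the evaluation complexity of $\mathcal P(C,n,\sigma,L,\delta)$ has the following properties.
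\begin{enumerate}
\item For every closed set $C$ and every $n$,
\[
\mathcal N(\varepsilon)\le\log_{(p+1)/2}\ln(1/\varepsilon)+2 .
\]
\item For the closed convex set $C^*\subset\R^3$ and $n=2$,
\[
\mathcal N(\varepsilon)=\log_{(p+1)/2}\ln(1/\varepsilon)+O(1).
\]
\item For every nonempty closed definable set $C$ and every $n\ge1$,
\[
\mathcal N(\varepsilon)=\log_{p}\ln(1/\varepsilon)+O(1).
\]
\end{enumerate}
The $O(1)$ terms are bounded independently of $\varepsilon$.
\end{theorem}
\begin{proof}
Assertion (a) follows from Theorem~\ref{thm:closed}. Assertion (b) then follows from Lemma~\ref{lem:instances} and Theorem~\ref{thm:lower}\,(a), since $2/3+1/2>1$. The upper bound in (c) is Theorem~\ref{thm:tame}.

The lower bound in (c) already holds without constraints. Bounds of this type are familiar, cf.\ \cite{ASS,BWW}, and we include a proof to obtain the exact base in our model. Let $F$ be constant with value in $C$. In \eqref{eq:scales}, choose $h_k:=R_k^p/(20(p+1)\Lambda)$. Then $\ln(1/R_{k+1})=p\ln(1/R_k)+O(k)$, so $\ln(1/R_k)=O(p^k)$. Put
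\[
f_0^\omega(x):=\norm x^2+\sum_{k\ge1}\chi_k(x_1)\bigl((x_1-\xi_k)^2-(x_1-\xi_{k-1})^2\bigr).
\]
The last factor is affine in $x_1$. Its slope has modulus at most $2h_k$, and its modulus on $I_k$ is at most $3h_kR_k$. For $1\le j\le p+1$, the $j$-th derivative of the $k$-th summand is therefore bounded by
\[
(3+2j)\Lambda h_kR_k^{1-j}\le R_k^{p+1-j}/4 .
\]
For $j\le p$, these bounds sum to less than $1$. For $j=p+1$, the derivatives vanish outside the disjoint sets $I_k\setminus I_{k+1}$. Hence, Definition~\ref{def:class}\,(a) holds with $L=3$, and $\nabla^2f_0^\omega\succeq I$.

For $x_1\in I_{k+1}$, the $k$-th partial sum of $f_0^\omega$ telescopes to $(x_1-\xi_k)^2+x_2^2+\cdots+x_n^2$. Letting $k\to\infty$, we see that $\nabla f_0^\omega$ vanishes at $(\xi,0,\ldots,0)$. This point is the solution, \eqref{eq:growth} holds with $\sigma=1/2$, and \eqref{eq:SOSC} holds with $\alpha=1$ and $\lambda=0$. Lemma~\ref{lem:hide} now yields the analogue of Theorem~\ref{thm:lower}\,(a) with $p$ in place of $q$, which completes the proof.
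\end{proof}

\section{Concluding remarks}\label{sec:end}

We have shown that the second-order sufficient condition from \cite{BGYZZ,BM} guarantees fast local convergence on its own, and we have found the best possible order. With second derivatives, it is $3/2$ for general closed sets and $2$ for each definable set. Convexity, a Slater point, and uniqueness of the multiplier do not improve the first value, and their absence does not lower the second one.

These results concern the number of evaluations. Our methods use the constants of the class and solve nonconvex subproblems globally, and we make no claim about their practical efficiency. It remains open for which sets the uniform rate of Theorem~\ref{thm:tame} can be reached with convex subproblems. It would also be interesting to know how the additive constant in Theorem~\ref{thm:main}\,(c) grows with the size of $C$, for instance for the cones of positive semidefinite matrices. By Remark~\ref{rem:poly}, it is unbounded already over the convex polyhedra in $\R^3$.

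\end{document}
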